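\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Fr}{\mathrm F}
\newcommand{\nobs}{n_{\mathrm{obs}}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\Robs}{\mathcal R_{\mathrm{obs}}}
\newcommand{\Rsrc}{\mathcal R_{\mathrm{src}}}
\newcommand{\Rlin}{\mathcal R_{\mathrm{lin}}}
\newcommand{\Rsurr}{\mathcal R_{\mathrm{surr}}}
\newcommand{\Cmed}{\mathcal C_{\mathrm{med}}}
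\newcommand{\Tmed}{\mathcal T_{\mathrm{med}}}
\newcommand{\EKL}{\E_y\big[D_{\mathrm{KL}}(\pi^y\,\|\,\tilde\pi^y)\big]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}

\title{Near-Optimal Affine-in-Source Reduction for Bayesian Inverse Problems\\ without a Prescribed Linear Block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a surrogate is affine in a Gaussian block of parameters, that block can be integrated out, and only the remaining coordinates need to be sampled. Zhang, Luo, O'Leary-Roseberry, Villa, and Ghattas recently found the optimal affine-in-source surrogate for a forward map that is exactly linear in a known block, under independent block priors and for given reduced spaces. They select the nonlinear coordinates from a gradient upper bound, with no guarantee relative to the best selection. We allow any forward map with a square-integrable Jacobian and any Gaussian prior, and we optimize over the split into nonlinear and affine directions. A self-consistent eigenvalue problem yields at most $k$ nonlinear directions. Up to any prescribed additive tolerance, their true mean-square error is within a factor $(k+1)/(k+1-2r)$ of that of the best $r$ directions, simultaneously for all $r\le k/2$. The construction uses first derivatives only, takes a number of steps independent of the dimension, and controls the prior-predictive expected KL divergence. Under the Unique Games Conjecture, no efficient method can lower the factor $2$ in the rank. Versions for polynomial source dependence and non-Gaussian priors are included. On a partially linear benchmark, the posterior error decays at a faster algebraic rate than is possible for any likelihood-informed subspace approximation.
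\end{abstract}

\section{Introduction}\label{sec:intro}

In many inverse problems only part of the parameter is responsible for the nonlinearity. The model case is the partially linear map $F(m,s)=G(m)s$, with a medium $m$ and a source $s$. Zhang et al.~\cite{sppl} approximate such maps by surrogates $a(\mu)+B(\mu)\alpha$, where $\mu$ and $\alpha$ are retained medium and source coordinates. Their main theorem \cite[Theorem 3.5]{sppl} identifies the best surrogate of this form for fixed reduced spaces. An accompanying error decomposition bounds the expected posterior error.

That theory leaves two questions open. It requires the linear block to be exact and known in advance, and the conclusion of \cite{sppl} asks how linear and nonlinear directions might be identified in more general models. It also gives no comparison between the computed spaces and the best ones, because the medium space minimizes only a Poincar\'e upper bound. Both questions matter even for exactly partially linear maps. If $s$ is scalar and $F(m,s)=sm$, every medium direction is equally important, yet $F$ is affine once the single coordinate $s$ is fixed.

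We answer both questions for Gaussian priors. Let $\cC(P)$ be the least mean-square error of a surrogate that depends arbitrarily on the coordinates selected by an orthogonal projector $P$ and affinely on all others. Let $\cC_r^*$ be its minimum over projectors of rank at most $r$. Given $k$ and a tolerance $\delta$, we compute $P$ of rank at most $k$ with
\[
\cC(P)\le\frac{k+1}{k+1-2r}\,\cC_r^*+\delta\qquad\text{for every }r\le k/2 .
\]
The idea is to replace the projector $I-P$ by a weight $0\prec Q\preceq I$. Every weight gives a spectral lower bound on $\cC_r^*$. A weight that solves a certain fixed-point equation can be rounded to a projector without loss, and the lower bound then controls both its rank and its error.

\paragraph{Main contributions}
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=1.1cm]
\item We prove the oracle inequality above, with a dimension-independent step count (Theorem~\ref{thm:main}). Neither partial linearity nor independence of physical blocks is assumed.
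\item We show that a sequential choice of output, nonlinear, and affine spaces is within a constant factor of the jointly optimal choice, after a fixed enlargement of the ranks (Corollary~\ref{cor:joint}).
\item We show that the rank factor $2$ is computationally optimal (Theorem~\ref{thm:hard}). For surrogates of degree $p$ in the source, the optimal factor is $p+1$ (Theorem~\ref{thm:poly}).
\item We give a second-order version for priors satisfying a subspace Poincar\'e inequality. Under the hypotheses of \cite{sppl}, we replace its medium residual by one that is never larger (Section~\ref{sec:extensions}).
\end{enumerate}

\paragraph{Related work}
Three lines of research are relevant.

First, gradient-based and likelihood-informed reduction \cite{zcpm,cuizahm,zahm} selects a subspace by minimizing a bound derived from a functional inequality. Later work sharpens these bounds \cite{dlsi} or changes the averaging measure \cite{tempered}. The resulting posteriors, like that of \cite{sppl}, keep the conditional prior on the discarded coordinates. Section~\ref{sec:rate} gives a lower bound for all such posteriors. It is known that gradient subspaces need not minimize the true ridge error \cite{cehw}.

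Second, our surrogate class is known in regression as the adaptive varying-coefficient model \cite{fyc}. Integrating out conditionally linear Gaussian variables is standard in filtering \cite{schon}. Hessians \cite{phd} and iteratively reweighted anisotropic smoothing \cite{hjps} have both been used to estimate index spaces. To our knowledge, none of these methods has a multiplicative guarantee against $\cC_r^*$ for arbitrary maps. The Gaussian covariance identities we use are classical \cite{hps,janson}.

Third, for quadratic maps the equation $\cC(P)=0$ asks for a subspace on which a family of bilinear forms vanishes. This is a linear-algebraic form of vertex cover, an analogy developed for alternating forms in \cite{bei}. In this exact quadratic case, a factor-two solution already follows from the maximal-rank argument of Flanders \cite{flanders}. Our proof adapts the primal--dual argument for vertex cover \cite{bye}. Our fixed-point equation is a capped, nonlinear relative of operator scaling \cite{ggow}, which has been used to find shrunk subspaces \cite{fgs}. It is solved by Bregman proximal gradient steps \cite{bbt}. What is new is the guarantee for nonzero error and for maps of unbounded degree.

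\section{Bayesian Inverse Problems and Partial Linearity}\label{sec:setting}

\subsection{Whitened formulation and posterior error}

Let $y=F(\theta)+\epsilon$, where $\theta\in\R^d$ follows the prior and $\epsilon\sim\mathcal N(0,I_{\nobs})$ is independent of $\theta$. Write $\pi^y$ for the posterior, and $\tilde\pi^y$ for the posterior obtained by replacing $F$ with a surrogate $\tilde F$. The bound of Cui and Zahm \cite{cuizahm} states that
\begin{equation}\label{eq:cz}
\EKL\le\tfrac12\,\E\|F(\theta)-\tilde F(\theta)\|^2,
\end{equation}
where $y$ follows the prior-predictive law. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\Fr$ is the Frobenius norm. All projectors are orthogonal.

\subsection{The partially linear case}\label{sec:sppl}

We recall the results of \cite{sppl}. There $F(m,s)=G(m)s$, the blocks are independent, $G$ is $C^1$ with square-integrable values and derivatives, and $s$ has mean $\bar s$ and a finite, positive-definite covariance. Fix an output projector $P_y$ and a medium projector $P_m$. Fix also a source basis $\Phi_s$, orthonormal for the source precision, with centered coordinates $\alpha$. Set
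\[
c(m)=P_yG(m)\,[\,\bar s,\ \Phi_s\,].
\]
By \cite[Theorem 3.5]{sppl}, the optimal surrogate is $\E[c\mid P_mm]\binom1\alpha$. By \cite[Proposition 3.7]{sppl}, a surrogate in the same class at squared $L^2$ distance $\Rsurr$ from this optimum satisfies
\begin{equation}\label{eq:sppl}
\E\|F-\tilde F\|^2=\Robs+\Rsrc+\Cmed+\Rsurr,
\end{equation}
where
\begin{gather*}
\Robs=\E\|(I-P_y)F\|^2,\qquad \Rsrc=\E\|P_yG(m)(s-\bar s-\Phi_s\alpha)\|^2,\\
\Cmed=\E\big\|c-\E[c\mid P_mm]\big\|_\Fr^2 .
\end{gather*}
A random vector $x$ satisfies the \emph{subspace Poincar\'e inequality} if, for all projectors $P$ and all square-integrable $C^1$ maps $g$,
\begin{equation}\label{eq:poincare}
\E\big\|g(x)-\E[g(x)\mid Px]\big\|^2\le\E\|\nabla g(x)(I-P)\|_\Fr^2 .
\end{equation}
Here coordinates are chosen so that the Poincar\'e metric is the identity. If $m$ satisfies \eqref{eq:poincare}, then $\Cmed\le\Tmed:=\E\|\nabla c\,(I-P_m)\|_\Fr^2$, and $P_m$ is chosen to minimize $\Tmed$ \cite[Proposition 3.9]{sppl}.

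\section{Reduction Theory with an Unknown Split}\label{sec:theory}

\subsection{Setting and reduced coordinates}

The following assumption is in force unless another prior is specified.

\begin{assumption}[Standing assumptions]\label{ass}
The prior is $\theta\sim\mathcal N(0,I_d)$. The map $F:\R^d\to\R^{\nobs}$ and its weak Jacobian $\nabla F$ are square integrable, and a number $\Gamma>0$ with $\E\|\nabla F\|_\Fr^2\le\Gamma$ is given.
\end{assumption}

Every nondegenerate Gaussian prior takes this form after whitening, whatever the correlation between its physical blocks. Let $\Phi_m$ and $\Phi_s$ be matrices such that $[\Phi_m,\Phi_s]$ has orthonormal columns in $\R^d$. Put
\[
P_m=\Phi_m\Phi_m^T,\qquad P_s=\Phi_s\Phi_s^T,\qquad \mu=\Phi_m^T\theta,\qquad\alpha=\Phi_s^T\theta .
\]
The words ``medium'' and ``source'' now describe the roles of $\mu$ and $\alpha$ in the surrogate. Each may mix the physical blocks.

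\subsection{Optimal affine-in-source approximation for a given split}

\begin{definition}[Affine class and nonlinear residual]\label{def:class}
The class $\mathcal A(P_m,P_s,P_y)$ consists of the square-integrable maps $a(\mu)+B(\mu)\alpha$ with values in $\im P_y$. The \emph{nonlinear residual} of a projector $P$ is
\[
\cC(P)=\cC(P;F)=\inf_{a,B}\E\big\|F(\theta)-a(P\theta)-B(P\theta)(I-P)\theta\big\|^2,
\]
where $a$ and $B$ are measurable. We write $\cC_r^*=\inf_{\rank P\le r}\cC(P)$.
\end{definition}

For a weight $0\preceq Q\preceq I$, let $(\theta,\theta')$ be jointly Gaussian with standard marginals and cross-covariance $I-Q$. Define the diagnostic matrices
\begin{equation}\label{eq:HA}
H(Q)=\E\big[\nabla F(\theta)^T\nabla F(\theta')\big],\qquad
A(Q)=\int_0^1\big(H(tQ)-H(Q)\big)\,dt .
\end{equation}
Both are symmetric positive semidefinite (Appendix~\ref{app:aux}). The matrix $H(0)$ is the usual prior-averaged Gauss--Newton Hessian.

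\begin{proposition}[Optimal surrogate and error decomposition]\label{prop:decomp}
The projection of $F$ onto $\mathcal A(P_m,P_s,P_y)$ is
\[
F^*=P_y\E[F\mid\mu]+P_y\E[\nabla F\mid\mu]\,\Phi_s\alpha .
\]
For $\tilde F$ in this class and $Q=I-P_m$,
\begin{equation}\label{eq:decomp}
\E\|F-\tilde F\|^2=\Robs+\cC(P_m;P_yF)+\Rlin+\Rsurr .
\end{equation}
Here $\Rsurr=\E\|F^*-\tilde F\|^2$ and $\Rlin=\tr\big((Q-P_s)H(Q)\big)$, with $H$ formed from $P_yF$. Moreover, for any projector $P$ and $Q=I-P$,
\begin{equation}\label{eq:derivative}
\cC(P)=\tr\big(QA(Q)\big)\le\frac12\min\Big\{\E\|\nabla F\,Q\|_\Fr^2,\ \sum_{l}\E\|Q\,\nabla^2F_l\,Q\|_\Fr^2\Big\},
\end{equation}
where the second bound applies when the Hessians are square integrable.
\end{proposition}

The proof is in Appendix~\ref{app:decomp}.

For a partially linear map with independent blocks and block-aligned bases, $F^*$ is the optimum of Section~\ref{sec:sppl}. The Hessian bound is truncated on both sides. For example, suppose $\|\partial_iF\|_{L^2}\le b_i$ and $\|\partial_i\partial_jF\|_{L^2}\le b_ib_j$, and put $\tau_r=\sum_{i>r}b_i^2$. The Poincar\'e inequality bounds the ridge error by $\tau_r$, whereas \eqref{eq:derivative} gives $\cC_r^*\le\tau_r^2/2$.

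Proposition~\ref{prop:decomp} is elementary. The difficulty is the choice of $P$, since $A$ depends on $Q$ and minimizing $\cC(P)$ is not a linear eigenvalue problem.

\subsection{A spectral lower bound and a self-consistent criterion}

\begin{theorem}[Spectral lower bound]\label{thm:lower}
Let $0\prec Q\preceq I$, and let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $Q^{1/2}A(Q)Q^{1/2}$. For every integer $r\ge0$,
\[
\cC_r^*\ge\sum_{i>r}\ell_i-\sum_{i\le r}\ell_i .
\]
\end{theorem}

The bound is useful when no small group of eigenvalues dominates. We therefore choose $Q$ to cap them at a common level. For $\lambda>0$ let $\varphi_\lambda(x)=\lambda/\max\{\lambda,x\}$, applied to matrices by spectral calculus.

\begin{theorem}[Self-consistent spectral criterion]\label{thm:fixed}
For every $\lambda>0$ the equation
\begin{equation}\label{eq:fixed}
Q=\varphi_\lambda\big(A(Q)\big)
\end{equation}
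has a solution with $0\prec Q\preceq I$. For any solution, let $P$ project onto the eigenvectors of $A(Q)$ with eigenvalue greater than $\lambda$. Then, for every $r$,
\[
\max\{\cC(P),\ \lambda\rank P\}\le\cC_r^*+2\lambda r .
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}.

\subsection{Oracle inequality and expected-KL control}

Every solution of \eqref{eq:fixed} is good, so a local method gives a global guarantee. This is the main result.

\begin{theorem}[Near-optimal affine-in-source approximation]\label{thm:main}
Let $k\ge2$ be an integer and $0<\delta\le\Gamma$. Algorithm~\ref{alg} returns a projector $P$ of rank at most $k$ such that
\begin{equation}\label{eq:main}
\cC(P)\le\rho_{k,r}\,\cC_r^*+\delta,\qquad\rho_{k,r}=\frac{k+1}{k+1-2r},\qquad\text{for all integers }0\le r\le k/2 .
\end{equation}
For every surrogate in $\mathcal A(P,I-P,I)$ and every such $r$,
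\begin{equation}\label{eq:mainkl}
\EKL\le\tfrac12\big(\rho_{k,r}\,\cC_r^*+\delta+\Rsurr\big).
\end{equation}
The number of steps is bounded by a universal polynomial in $k\Gamma/\delta$, and each step uses one approximate evaluation of $A$.

If $\E\|\nabla F\|_\Fr^4\le\Gamma^2$, these evaluations can be made by sampling. The conclusions then hold with probability at least $1-\beta$, using a number of Jacobian evaluations that is polynomial in $k\Gamma/\delta$ and $1/\beta$ and does not otherwise depend on $d$ or $\nobs$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

With $k=2r$, any exact structure with $r$ nonlinear directions is matched to within $\delta$. With $k=4r$ the error factor is below $2$, and with $k\ge2r(1+1/\varepsilon)$ it is at most $1+\varepsilon$. The comparison survives truncation of the source and output spaces.

\begin{corollary}[Joint near-optimality]\label{cor:joint}
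Let $\cE_{\mathrm{opt}}$ be the infimum of $\E\|F-\tilde F\|^2$ over all classes $\mathcal A(P_m,P_s,P_y)$ with ranks at most $(r,r_s,r_y)$, and let $k\ge\max\{2,2r\}$. The construction in Table~\ref{tab} has ranks at most $(k,r+r_s,r_y)$, and every surrogate in its class satisfies
\[
2\,\EKL\le\E\|F-\tilde F\|^2\le(2+\rho_{k,r})\,\cE_{\mathrm{opt}}+\delta+\Rsurr .
\]
\end{corollary}

The proof is in Appendix~\ref{app:joint}. In the Gaussian case of Section~\ref{sec:sppl}, $\cE_{\mathrm{opt}}\le\Robs+\Rsrc+\Cmed$ for every choice of block spaces with ranks $(r,r_s,r_y)$.

\subsection{Optimality of the rank factor}

\begin{theorem}[Hardness below twice the rank]\label{thm:hard}
Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\varepsilon>0$. No randomized polynomial-time algorithm solves the following problem with probability at least $2/3$. Given $r$ and a quadratic map with coefficients in $\{0,1\}$ for which $\cC_r^*=0$, find a projector with $\rank P\le(2-\varepsilon)r$ and $\cC(P)\le1/2$.
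\end{theorem}

The proof is in Appendix~\ref{app:hard}. Since $\cC_r^*=0$ on these instances, the theorem excludes every finite error factor at rank $(2-\varepsilon)r$. For these instances $\Gamma$ is polynomial in the input size.

\subsection{Polynomial source dependence and non-Gaussian priors}\label{sec:extensions}

\begin{theorem}[Polynomial-in-source approximation]\label{thm:poly}
Fix $p\ge1$ and put $q=p+1$. Redefine $\cC(P)$ using polynomials of degree at most $p$ in $(I-P)\theta$, with coefficients depending on $P\theta$. Replace $A$ by the matrix $A_q$ of \eqref{eq:Aq}. Then \eqref{eq:main} and the step count of Theorem~\ref{thm:main} hold for $k\ge q$ and $r\le k/q$, with factor $(k+1)/(k+1-qr)$. Theorem~\ref{thm:hard} holds for maps of degree $q$, with $q-\varepsilon$ in place of $2-\varepsilon$.
\end{theorem}

Appendices~\ref{app:aux}, \ref{app:lower}, \ref{app:main}, and \ref{app:hard} are written for general $q$ and prove this statement as well.

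For a non-Gaussian prior, $\cC(P)$ is defined by the formula in Definition~\ref{def:class}. Here we optimize a second-order upper bound on it.

\begin{proposition}[Poincar\'e priors]\label{prop:poincare}
Let $\theta$ have finite second moments and satisfy \eqref{eq:poincare}. Let $F$ be $C^2$, with $F$, $\nabla F$, and $\nabla^2F$ square integrable. Then
\[
\cC(P)\le\cH(P):=\sum_l\E\|(I-P)\nabla^2F_l\,(I-P)\|_\Fr^2 .
\]
Let $\cH_r^*=\min_{\rank P\le r}\cH(P)$, and take
\[
A(Q)=\sum_l\E[\nabla^2F_l\,Q\,\nabla^2F_l],\qquad\Gamma\ge2\cH(0).
\]
Then Theorems~\ref{thm:lower} and \ref{thm:fixed}, the bound \eqref{eq:main}, and the step count hold with $\cH$ in place of $\cC$. At a solution of \eqref{eq:fixed} one has the stronger inequality
\[
\cH(P)+\lambda\rank P\le\cH_r^*+2\lambda r .
\]
\end{proposition}

\begin{corollary}[Partially linear maps with arbitrary source priors]\label{cor:sppl}
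In the setting of Section~\ref{sec:sppl}, consider surrogates $\tilde c(m)\binom1\alpha$ in which $\tilde c$ is affine in $(I-P_m)m$, with coefficients depending on $P_mm$. Then
\[
\inf_{\tilde c}\EKL\le\tfrac12\big(\Robs+\Rsrc+\cC(P_m;c)\big),\qquad\cC(P_m;c)\le\Cmed .
\]
If $m$ is standard Gaussian, then $\cC(P_m;c)\le\Tmed/2$, and Algorithm~\ref{alg} applied to $c$ selects $P_m$ with the guarantee \eqref{eq:main}. If $m$ and $c$ satisfy the hypotheses of Proposition~\ref{prop:poincare}, its conclusions apply to $c$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:nongaussian}.

\section{Offline Construction and Reduced-Space Inference}\label{sec:algorithm}

Table~\ref{tab} lists the steps in the order in which they are performed.

\begin{table}[htbp]
\centering\small
\caption{Construction steps for the terms of \eqref{eq:decomp}. After the first row, all quantities are formed from $P_yF$, and $Q=I-P_m$.}\label{tab}
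\begin{tabular}{@{}lll@{}}
\toprule
Error term & Criterion & Step\\
\midrule
$\Robs$ & $\E[FF^T]$ & Leading $r_y$ eigenvectors\\
$\cC(P_m;P_yF)$ & Equation \eqref{eq:fixed} & Algorithm~\ref{alg}\\
$\Rlin$ & $QH(Q)Q$ on $\im Q$ & Leading $\min\{r+r_s,\rank Q\}$ eigenvectors\\
$\Rsurr$ & Least squares & Regress $P_yF$ and $P_y\nabla F\,\Phi_s$ on $\mu$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Computing the nonlinear directions}

\begin{algorithm}\label{alg}
Set $h=\delta/(2k+1)$ and $\gamma=h/(2(k+1)\Gamma)$.

\emph{Inner iteration at level $\lambda$.} Set $K=1+2\Gamma/\lambda$, $\eta=1/(8K)$, and $Q=I$.
\begin{enumerate}[itemsep=1pt]
\item Obtain $\hat A\succeq0$ with $\|\hat A-A(Q)\|_\Fr\le\lambda\gamma/24$.
\item Put $M=(1-\eta)Q^{-1}+\eta\hat A/\lambda$ and $Q_+=\varphi_1(M)$.
\item If $\|Q^{-1/2}Q_+Q^{-1/2}-I\|_\Fr\le\eta\gamma$, return the projector $P_\lambda$ onto $\im(I-Q_+)$. Otherwise replace $Q$ by $Q_+$ and repeat.
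\end{enumerate}

\emph{Outer bisection.} Start with $[\lambda_-,\lambda_+]=[0,\Gamma]$ and compute $P_\Gamma$. While $\lambda_+-\lambda_->h$, compute $P_\lambda$ at the midpoint $\lambda$. Set $\lambda_+=\lambda$ if $\rank P_\lambda\le k$, and $\lambda_-=\lambda$ otherwise. Return $P_{\lambda_+}$.
\end{algorithm}

To estimate $A(Q)$, draw independent $\theta,z\sim\mathcal N(0,I_d)$ and $t$ uniform on $[0,1]$, and form
\begin{equation}\label{eq:estimator}
X=\nabla F(\theta)^T\big(\nabla F(\theta_t)-\nabla F(\theta_1)\big),\qquad
\theta_t=(I-tQ)\theta+\big(I-(I-tQ)^2\big)^{1/2}z .
\end{equation}
Let $\hat A$ be the positive part of the symmetrized average of independent copies of $X$. Only forward and adjoint solves are required.

\subsection{Reduced posterior}

For $\tilde F=a(\mu)+B(\mu)\alpha$, put $\Sigma(\mu)=I+B(\mu)B(\mu)^T$. Gaussian integration over $\alpha$ gives
\[
\tilde\pi^y(\mu)\propto\det\Sigma(\mu)^{-1/2}\exp\Big(-\tfrac12(y-a(\mu))^T\Sigma(\mu)^{-1}(y-a(\mu))-\tfrac12\|\mu\|^2\Big).
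\]
Given $\mu$ and $y$, the vector $\alpha$ has law $\mathcal N\big(B^T\Sigma^{-1}(y-a),(I+B^TB)^{-1}\big)$, and any remaining coordinates follow the prior. MCMC is therefore needed in at most $k$ dimensions, however many affine coordinates are kept.

\section{Analytic Benchmarks}\label{sec:examples}

Both benchmarks are partially linear with independent standard Gaussian blocks, so they satisfy the hypotheses of \cite{sppl}.

\subsection{A faster rate for the posterior error}\label{sec:rate}

Fix $a>1/2$ and $b>0$. Let $k\ge4$, $D\ge4k$, and
\[
F_j(m,s)=j^{-a}m_j\,(s_0+j^{-b}s_j),\qquad j=1,\dots,D .
\]
Taking $s_0,m_1,\dots,m_{r-1}$ as nonlinear coordinates shows that $\cC_r^*\le\sum_{j\ge r}j^{-2a-2b}$. Apply \eqref{eq:mainkl} with $r=\lfloor k/4\rfloor$ and the optimal coefficients. This gives, uniformly in $D$,
\[
\EKL\le C_{a,b}\,k^{1-2a-2b}+\delta/2 .
\]

Now consider any approximate posterior whose density relative to the prior depends on $\theta$ only through $s$ and $k$ fixed linear functionals. This covers every data-independent likelihood-informed subspace of dimension $k$. It also covers every surrogate of \cite{sppl} with $k$ medium modes and any number of source modes.

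Given $s$ and these functionals, the approximate posterior of $m$ is its conditional prior. This is a Gaussian whose covariance is a projector $\Pi$ of corank at most $k$. Put $\Lambda=\operatorname{diag}\big(j^{-a}(s_0+j^{-b}s_j)\big)$. By the chain rule, the expected KL divergence is at least the conditional mutual information between $m$ and $y$, which equals $\frac12\E\log\det(I+\Lambda\Pi\Lambda)$.

With probability at least $1/8$, we have $|s_0|\ge1$ and at least $2k$ of $s_1,\dots,s_{4k}$ have the sign of $s_0$. On this event $\Lambda^2$ has at least $2k$ eigenvalues of size at least $(4k)^{-2a}$. By interlacing, $\Lambda\Pi\Lambda$ has at least $k$. Every such posterior therefore satisfies
\[
\EKL\ge\frac k{16}\log\big(1+(4k)^{-2a}\big)\ge c_a\,k^{1-2a}.
\]

\subsection{Failure of unweighted spectral criteria}

Let $F=(m_1s_0,\dots,m_Ds_0,\frac12m_0s_1)$. The matrices $H(0)$ and $\sum_l(\nabla^2F_l)^2$ coincide and are diagonal. Their entries are $D$ for $s_0$, $1$ for each of $m_1,\dots,m_D$, and $1/4$ for $m_0$ and $s_1$. For every $k\le D+1$, their leading $k$ eigenvectors miss $m_0$ and $s_1$, so the resulting projector has $\cC(P)\ge1/4$. However, $\cC_2^*=0$, and Theorem~\ref{thm:main} achieves $\cC(P)\le\delta$ with $k=4$, for every $D$. Adding an affine correction to these standard gradient or Hessian subspaces thus cannot give an inequality of the form \eqref{eq:main}.

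\section{Conclusion}

Under a Gaussian prior, affine-in-source reduction does not need a known or exact linear block. A self-consistent eigenvalue problem finds a split whose true error is comparable to the optimum. Under a standard complexity assumption, it does so at the smallest rank factor available to an efficient method.

The oracle inequality concerns the forward error. The posterior error is bounded above through \eqref{eq:cz}, and we do not claim that it is near-optimal. When the variables being split are non-Gaussian, we optimize only a Hessian bound, and the affine coordinates generally cannot be integrated out in closed form. As in \cite{sppl}, the error of learning the coefficients remains a separate term. The step sizes in Algorithm~\ref{alg} are conservative, and we have not tested the method numerically.

\appendix

\section{Auxiliary Hermite identities}\label{app:aux}

Fix an integer $q\ge2$; the affine case is $q=2$. Let $f_N$ be the order-$N$ Hermite coefficient of $F$. It is a symmetric tensor in $(\R^d)^{\otimes N}$ with vector entries, normalized so that $\E\|F\|^2=\sum_N\|f_N\|^2$. We use two standard facts \cite{janson}. First, if $\theta,\theta'$ are jointly Gaussian with standard marginals and symmetric cross-covariance $C$, then
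\begin{equation}\label{eq:mehler}
\E\langle F(\theta),\tilde F(\theta')\rangle=\sum_N\langle f_N,C^{\otimes N}\tilde f_N\rangle .
\end{equation}
Second, the order-$(N-1)$ coefficient of $\partial_iF$ is $\sqrt N f_N(e_i,\cdot)$. In particular, $\sum_NN\|f_N\|^2\le\Gamma$.

For $0\preceq Q\preceq I$, let $E_{N,j}(Q)$ be the sum of all $N$-fold tensor products with $j$ factors $Q$ and $N-j$ factors $I-Q$. These operators are positive semidefinite, and their sum over $j$ is the identity. For a sequence $w$ of at most linear growth, put
\[
\langle w\rangle_Q=\sum_{N,j}w(j)\,\langle f_N,E_{N,j}(Q)f_N\rangle,\qquad\cE(Q)=\langle\one_{j\ge q}\rangle_Q .
\]
Define a symmetric matrix $A_q(Q)$ by requiring, for all symmetric $X$,
\begin{equation}\label{eq:Aq}
\tr\big(XA_q(Q)\big)=\sum_NN\sum_{j\ge q-1}\frac1{j+1}\big\langle f_N,(X\otimes E_{N-1,j}(Q))f_N\big\rangle .
\end{equation}
The $N$th term is at most $\|X\|N\|f_N\|^2/q$ in absolute value, and it is nonnegative if $X\succeq0$. Hence $A_q$ is continuous, $A_q(Q)\succeq0$, and $\tr A_q(Q)\le\Gamma/q$.

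\begin{lemma}[Counting identities]\label{lem:count}
\leavevmode
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Let $Q',Q''\succeq0$ and $Q=Q'+Q''\preceq I$. There are summable numbers $\nu(i,j)\ge0$ such that, for all bounded $w$,
\begin{gather*}
\langle w\rangle_{Q'}=\sum\nu(i,j)\,w(i),\qquad\langle w\rangle_Q=\sum\nu(i,j)\,w(i+j),\\
\tr\big(Q''A_q(Q)\big)=\sum_{i+j\ge q}\nu(i,j)\frac j{i+j}.
\end{gather*}
\item We have $\cE(Q)=\tr(QA_q(Q))\le\Gamma/q$. The function $\cE$ is nondecreasing in the matrix order, and $\cE(\tau Q)\ge\tau^q\cE(Q)$ for $0\le\tau\le1$.
\item For a projector $P$, $\cE(I-P)$ equals the residual $\cC(P)$ for surrogates of degree at most $q-1$.
\item $A_2=A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\nu(i,j)$ be the sum of $\langle f_N,Tf_N\rangle$ over all $N$ and all tensor products $T$ with $i$ factors $Q'$, $j$ factors $Q''$, and $N-i-j$ factors $I-Q$. Each term is nonnegative, and the total is $\E\|F\|^2$. Substituting $I-Q'=Q''+(I-Q)$ gives the first identity, and substituting $Q=Q'+Q''$ gives the second. For the third, use the symmetry of $f_N$ to replace the factor $N$ in \eqref{eq:Aq} by a sum over the position of $X=Q''$. A product $T$ with $i+j\ge q$ then occurs $j$ times, each time with weight $1/(i+j)$.

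(ii) The identity is (i) with $Q'=0$. Monotonicity follows from (i) and $\one_{i\ge q}\le\one_{i+j\ge q}$. Substituting $I-\tau Q=(1-\tau)Q+(I-Q)$ gives $\cE(\tau Q)=\langle w\rangle_Q$ with $w(j)=\mathbb P(\mathrm{Bin}(j,\tau)\ge q)\ge\tau^q\one_{j\ge q}$.

(iii) Use an orthonormal basis adapted to $P$. Then $E_{N,j}(I-P)$ selects the products of Hermite polynomials that have total degree $j$ in $(I-P)\theta$. The square-integrable surrogates form the closed span of the products with $j<q$.

(iv) Applying \eqref{eq:mehler} to the derivatives of $F$ shows that $H(tQ)$ is symmetric and that
\[
\tr\big(XH(tQ)\big)=\sum_NN\big\langle f_N,(X\otimes(I-tQ)^{\otimes(N-1)})f_N\big\rangle .
\]
In particular $H(tQ)\succeq0$. Now $(I-tQ)^{\otimes(N-1)}=\sum_j(1-t)^jE_{N-1,j}(Q)$. Integration in $t$ produces the weights $1/(j+1)$, and subtracting the value at $t=1$ removes the term $j=0$.
\end{proof}

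\begin{lemma}[A potential for the diagnostic matrix]\label{lem:potential}
Let $w(j)=\sum_{i=q}^j1/i$, with empty sums equal to zero, and let $\Psi(Q)=\langle w\rangle_Q$. Then $0\le\Psi\le\Gamma/q$. If $0\prec Q,Q_+\preceq I$ and $Z=Q^{-1/2}Q_+Q^{-1/2}-I$ satisfies $\|Z\|\le1/2$, then
\[
\Psi(Q_+)\le\Psi(Q)+\tr\big(A_q(Q)(Q_+-Q)\big)+2\Gamma\|Z\|^2 .
\]
\end{lemma}

\begin{proof}
The first claim follows from $0\le w(j)\le j/q$. Put $\Delta=Q_+-Q$ and $Q_t=Q+t\Delta$, and let the polynomial $\psi_N(t)$ be the $N$th term of $\Psi(Q_t)$. Differentiating one tensor factor at a time gives
\begin{align*}
\psi_N'(t)&=N\sum_j\big(w(j+1)-w(j)\big)\big\langle f_N,(\Delta\otimes E_{N-1,j}(Q_t))f_N\big\rangle,\\
\psi_N''(t)&=N(N-1)\sum_ju(j)\big\langle f_N,(\Delta\otimes\Delta\otimes E_{N-2,j}(Q_t))f_N\big\rangle,
\end{align*}
where $u(j)=w(j+2)-2w(j+1)+w(j)$. Since $w(j+1)-w(j)=\one_{j\ge q-1}/(j+1)$, we have $\sum_N\psi_N'(0)=\tr(A_q(Q)\Delta)$ and
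\[
|u(j)|\le\frac{(q-1)\,\one_{j\ge q-2}}{(j+1)(j+2)} .
\]
For $t\in[0,1]$ we have $Q_t\succeq Q/2$, so $\|Q_t^{-1/2}\Delta Q_t^{-1/2}\|\le2\|Z\|$. It follows that $\pm\Delta\otimes\Delta\preceq4\|Z\|^2Q_t\otimes Q_t$. Counting ordered pairs of factors equal to $Q_t$ gives
\[
\frac{N(N-1)}{(j+1)(j+2)}\big\langle f_N,(Q_t\otimes Q_t\otimes E_{N-2,j}(Q_t))f_N\big\rangle=\langle f_N,E_{N,j+2}(Q_t)f_N\rangle .
\]
Therefore $|\psi_N''(t)|\le4(q-1)\|Z\|^2\one_{N\ge q}\|f_N\|^2\le4\|Z\|^2N\|f_N\|^2$. Apply Taylor's formula to each $\psi_N$ and sum over $N$.
\end{proof}

\section{Proof of the error decomposition}\label{app:decomp}

\begin{proof}[Proof of Proposition~\ref{prop:decomp}]
The vector $\alpha$ is standard Gaussian and independent of $\mu$. Conditional least squares therefore gives the coefficients $P_y\E[F\mid\mu]$ and $P_y\E[F\alpha^T\mid\mu]$. By Gaussian integration by parts, the second equals $\bar J\Phi_s$, where $\bar J=P_y\E[\nabla F\mid\mu]$.

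Let $F^\dagger=P_y\E[F\mid\mu]+\bar JQ\theta$ be the corresponding projection for $P_s=Q$. The maps $P_yF$, $F^\dagger$, and $F^*$ are projections of $F$ onto nested closed subspaces, and $\tilde F$ lies in the smallest. Hence
\[
F-P_yF,\qquad P_yF-F^\dagger,\qquad F^\dagger-F^*,\qquad F^*-\tilde F
\]
are pairwise orthogonal. Their squared norms are $\Robs$, $\cC(P_m;P_yF)$, $\E\|\bar J(Q-P_s)\|_\Fr^2$, and $\Rsurr$. For the projector $Q$, the two vectors in \eqref{eq:HA} share $\mu$ and are conditionally independent given $\mu$. Thus $H(Q)=\E[\bar J^T\bar J]$ for the map $P_yF$, and \eqref{eq:decomp} follows.

The identity in \eqref{eq:derivative} is Lemma~\ref{lem:count}(ii)--(iv) with $q=2$. For a projector $Q$, the formula for the coefficients of derivatives gives
\[
\langle j\rangle_Q=\E\|\nabla F\,Q\|_\Fr^2,\qquad\langle j(j-1)\rangle_Q=\sum_l\E\|Q\nabla^2F_lQ\|_\Fr^2,
\]
where the second series converges when the Hessians are square integrable. Now use $\one_{j\ge2}\le\frac12\min\{j,j(j-1)\}$.
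\end{proof}

\section{Proofs of the lower bound and the self-consistent criterion}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For general $q$, let $\ell_i$ be the ordered eigenvalues of $Q^{1/2}A_q(Q)Q^{1/2}$. We prove
\begin{equation}\label{eq:key}
\cE(Q)\le\cC_r^*+q\sum_{i\le r}\ell_i .
\end{equation}
Since $\cE(Q)=\sum_i\ell_i$, the case $q=2$ is the theorem.

Let $P_\circ$ be any projector of rank at most $r$, and put $Q_\circ=I-P_\circ$. Let $\Pi$ be the projector onto $Q^{-1/2}\im Q_\circ$, and set
\[
Q'=Q^{1/2}\Pi Q^{1/2},\qquad Q''=Q^{1/2}(I-\Pi)Q^{1/2}.
\]
Then $0\preceq Q'\preceq I$ and $\im Q'=\im Q_\circ$, so $Q'=Q_\circ Q'Q_\circ\preceq Q_\circ$. Lemma~\ref{lem:count} gives $\cE(Q')\le\cE(Q_\circ)=\cC(P_\circ)$.

For nonnegative integers with $i+j\ge q$,
\[
1\le\one_{i\ge q}+q\,\frac j{i+j}.
\]
Indeed, if $i<q$, then $j\ge1$ and $j/(i+j)\ge1/(i+1)\ge1/q$. Summing against the weights $\nu(i,j)$ of Lemma~\ref{lem:count}(i) yields
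\[
\cE(Q)\le\cE(Q')+q\tr\big(Q''A_q(Q)\big)\le\cC(P_\circ)+q\tr\big((I-\Pi)Q^{1/2}A_q(Q)Q^{1/2}\big).
\]
The last trace is at most $\sum_{i\le r}\ell_i$, because $\rank(I-\Pi)\le r$. Taking the infimum over $P_\circ$ proves \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The map $Q\mapsto\varphi_\lambda(A(Q))$ is continuous and sends the compact convex set $\{0\preceq Q\preceq I\}$ to its positive-definite elements. Brouwer's theorem gives a solution.

Let $Q$ be any solution, and let $a_i$ be the eigenvalues of $A(Q)$. The two matrices commute, so $\ell_i=\min\{a_i,\lambda\}$. Thus $\lambda\rank P\le\sum_i\ell_i=\cE(Q)$. Also $I-P\preceq Q$, so $\cC(P)\le\cE(Q)$. Finally, \eqref{eq:key} gives $\cE(Q)\le\cC_r^*+2\lambda r$.
\end{proof}

\section{Proof of the oracle inequality}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat general $q$, with $k\ge q$ and $qr\le k$. The parameters satisfy $\gamma\le1/30$ and $q\gamma\le1$. Every level used by the algorithm lies in $[h/2,\Gamma]$. For one inner step, write
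\[
L=\frac{Q^{1/2}A_q(Q)Q^{1/2}}\lambda,\quad\hat L=\frac{Q^{1/2}\hat AQ^{1/2}}\lambda,\quad Z=Q^{-1/2}Q_+Q^{-1/2}-I,\quad R=(I-M)_+,
\]
where $(\cdot)_+$ is the positive part. Then $\|\hat L-L\|_\Fr\le\gamma/24$ and $\|\hat L\|\le K$.

\emph{Step 1: size of an update.} Since $M\succeq(1-\eta)I$, we have $0\preceq R\preceq\eta I$. Also $Q_+^{-1}=M+R$, so
\begin{equation}\label{eq:update}
(I+Z)^{-1}=(1-\eta)I+\eta\hat L+Q^{1/2}RQ^{1/2}.
\end{equation}
The right side lies between $\frac78I$ and $\frac98I$. In particular, $\|Z\|\le1/2$.

\emph{Step 2: descent.} Consider the convex function $Y\mapsto\tr(MY)-\log\det Y$ on $0\prec Y\preceq I$. Its gradient at $Q_+$ is $-R$. Since $RQ_+=R$, we have $\tr(-R(Y-Q_+))=\tr(R(I-Y))\ge0$, so $Q_+$ is a minimizer. Comparing with $Y=Q$ gives
\[
\eta\tr\big((\hat L-I)Z\big)+D(Z)\le0,\qquad D(Z):=\tr Z-\log\det(I+Z)\ge\tfrac13\|Z\|_\Fr^2 .
\]
The last inequality uses $x-\log(1+x)\ge x^2/3$ for $|x|\le1/2$.

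Let $J(Q)=\Psi(Q)/\lambda-\log\det Q\ge0$. By Lemma~\ref{lem:potential},
\begin{align*}
J(Q_+)-J(Q)&\le\tr\big((L-I)Z\big)+D(Z)+K\|Z\|_\Fr^2\\
&\le-(8K-1)D(Z)+K\|Z\|_\Fr^2+\tfrac\gamma{24}\|Z\|_\Fr\\
&\le-\tfrac43K\|Z\|_\Fr^2+\tfrac\gamma{24}\|Z\|_\Fr .
\end{align*}
If the iteration does not stop, then $\gamma<8K\|Z\|_\Fr$. The right side is then at most $-K\|Z\|_\Fr^2\le-\gamma^2/(64K)$. Since $J(I)\le K/4$, the inner iteration stops within $16K^2/\gamma^2+1$ steps.

\emph{Step 3: the returned projector.} At the final step, $\|(I+Z)^{-1}-I\|\le\frac98\eta\gamma$. By \eqref{eq:update},
\[
\big\|L-I+\eta^{-1}Q^{1/2}RQ^{1/2}\big\|\le\tfrac98\gamma+\tfrac1{24}\gamma\le2\gamma .
\]
Hence $L\preceq(1+2\gamma)I$, and \eqref{eq:key} gives
\begin{equation}\label{eq:soft}
\cE(Q)\le\cC_r^*+qr\lambda+2k\gamma\Gamma .
\end{equation}
The range of $P_\lambda$ is spanned by the eigenvectors of $M$ with eigenvalue above $1$, so it lies in $\ker R$. The quadratic form of $L$ is therefore at least $1-2\gamma$ on unit vectors of $Q^{-1/2}\im P_\lambda$. Since $L\succeq0$ and $\lambda\tr L=\cE(Q)\le\Gamma/q$,
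\begin{equation}\label{eq:rank}
\lambda\rank P_\lambda\le\frac{\cE(Q)}{1-2\gamma}\le\cE(Q)+2\gamma\Gamma .
\end{equation}
Moreover, $I-P_\lambda\preceq Q_+\preceq(1+\gamma)Q$. Lemma~\ref{lem:count} gives
\[
\cC(P_\lambda)\le(1+\gamma)^q\cE(Q)\le(1+2q\gamma)\cE(Q)\le\cE(Q)+2\gamma\Gamma .
\]
Combining these bounds with \eqref{eq:soft} and $h=2(k+1)\gamma\Gamma$, we obtain
\begin{equation}\label{eq:inner}
\max\{\cC(P_\lambda),\ \lambda\rank P_\lambda\}\le\cC_r^*+qr\lambda+h .
\end{equation}

\emph{Step 4: bisection.} By \eqref{eq:rank}, $\rank P_\Gamma\le1/2+2\gamma<1$. Thus $\rank P_{\lambda_+}\le k$ throughout. Either $\lambda_-=0$ or $\rank P_{\lambda_-}\ge k+1$. In both cases, using \eqref{eq:inner} in the second,
\[
\lambda_-\le\frac{\cC_r^*+h}{k+1-qr}.
\]
At termination $\lambda_+\le\lambda_-+h$. Applying \eqref{eq:inner} at $\lambda_+$ gives
\[
\cC(P_{\lambda_+})\le\cC_r^*+qr\,\frac{\cC_r^*+h}{k+1-qr}+(qr+1)h\le\frac{k+1}{k+1-qr}\,\cC_r^*+(2k+1)h .
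\]
This proves \eqref{eq:main} and its analogue in Theorem~\ref{thm:poly}. For $q=2$, \eqref{eq:mainkl} follows from \eqref{eq:cz} and \eqref{eq:decomp}. The total number of steps is at most
\[
T=\big(2+\log_2(\Gamma/h)\big)\big(16(1+4\Gamma/h)^2\gamma^{-2}+1\big),
\]
which is bounded by a polynomial in $k\Gamma/\delta$.

\emph{Step 5: sampling, for $q=2$.} The matrix $X$ in \eqref{eq:estimator} has mean $A(Q)$. Each $\theta_t$ is standard Gaussian, so Cauchy--Schwarz gives $\E\|X\|_\Fr^2\le4\E\|\nabla F\|_\Fr^4\le4\Gamma^2$. Symmetrizing and taking the positive part is the Frobenius projection onto the positive semidefinite cone, so it cannot increase the distance to $A(Q)$.

Use $n$ fresh samples at each step. By Chebyshev's inequality, a step misses its tolerance with conditional probability at most $4\Gamma^2n^{-1}(48/(h\gamma))^2$. A first miss can occur only within the first $T$ steps. Hence $n\ge4T\Gamma^2(48/(h\gamma))^2/\beta$ suffices.
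\end{proof}

\section{Proof of joint near-optimality}\label{app:joint}

\begin{proof}[Proof of Corollary~\ref{cor:joint}]
Let $F_\circ$ be any competitor with ranks at most $(r,r_s,r_y)$, and put $e=\E\|F-F_\circ\|^2$. We bound the first three terms of \eqref{eq:decomp}.

The leading eigenspace of $\E[FF^T]$ minimizes $\Robs$, so $\Robs\le e$. Next, $P_yF_\circ$ has at most $r$ nonlinear directions and approximates $P_yF$ with error at most $e$. Theorem~\ref{thm:main} gives $\cC(P_m;P_yF)\le\rho_{k,r}e+\delta$.

The map $F_\circ$ depends only on the projection of $\theta$ onto a subspace $U$ of dimension at most $r+r_s$. Let $Q=I-P_m$, and let $\Pi$ project onto the orthogonal complement of $QU$ in $\im Q$. The eigenspace in Table~\ref{tab} does at least as well as the source space $QU$. With $\bar J$ as in Appendix~\ref{app:decomp}, this gives
\[
\Rlin\le\tr\big(\Pi H(Q)\big)=\E\|\bar J\,\Pi\theta\|^2 .
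\]
The map $\bar J\,\Pi\theta$ is the projection of $P_yF$ onto the space of maps $B(\mu)\Pi\theta$. Since $\im\Pi$ is orthogonal to both $U$ and $\im P_m$, the vector $\Pi\theta$ is centered and independent of $(\mu,F_\circ)$. That space is therefore orthogonal to $P_yF_\circ$, and $\Rlin\le\E\|P_y(F-F_\circ)\|^2\le e$.

Add the three bounds, take the infimum over $F_\circ$, and apply \eqref{eq:cz}.
\end{proof}

\section{Proof of optimality of the rank factor}\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Khot and Regev \cite{kr} proved that, under the Unique Games Conjecture, minimum vertex cover in $q$-uniform hypergraphs is NP-hard to approximate within $q-\varepsilon$, for every fixed $q\ge2$ and $\varepsilon>0$.

Given such a hypergraph on $\{1,\dots,d\}$, let $F$ have one component $F_e=\prod_{i\in e}\theta_i$ for each edge $e$. If $\tau$ is the minimum size of a cover, retaining its coordinates shows that $\cC_\tau^*=0$.

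Let $P$ be any projector and $Q=I-P$. The map $F$ has Hermite order exactly $q$, so \eqref{eq:mehler} and Wick's formula give
\[
\cC(P)=\langle f_q,Q^{\otimes q}f_q\rangle=\sum_e\operatorname{per}\big((Q_{ij})_{i,j\in e}\big)\ge\sum_e\prod_{i\in e}Q_{ii}.
\]
For $q=2$ the inequality is $Q_{ii}Q_{jj}+Q_{ij}^2\ge Q_{ii}Q_{jj}$. In general it is the theorem of Marcus \cite{marcus} that the permanent of a positive semidefinite matrix is at least the product of its diagonal entries.

Select each vertex $i$ independently with probability $1-Q_{ii}$, and then add one vertex from each uncovered edge. The expected number of selected vertices plus uncovered edges is at most $\rank P+\cC(P)$. The method of conditional expectations finds a cover of at most this size in polynomial time. If $\cC(P)\le1/2$, the cover has at most $\rank P$ vertices.

Run the supposed algorithm for each $r\le d$, stopping it at its time bound. Convert each valid output into a cover and keep the smallest. With probability at least $2/3$, its size is at most $(q-\varepsilon)\tau$. This contradicts the assumptions.
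\end{proof}

\section{Proofs for non-Gaussian priors}\label{app:nongaussian}

\begin{proof}[Proof of Proposition~\ref{prop:poincare}]
Let $Q=I-P$, and let $B$ be a smooth, compactly supported matrix function on $\im P$. The map $g=F-B(P\theta)Q\theta$ satisfies $\nabla g\,Q=(\nabla F-B)Q$. Taking $a=\E[g\mid P\theta]$ and applying \eqref{eq:poincare} gives $\cC(P)\le\E\|(\nabla F-B)Q\|_\Fr^2$. Let $B$ tend to $\E[\nabla F\mid P\theta]$ in $L^2$. A second application of \eqref{eq:poincare}, to $\nabla F\,Q$, gives $\cC(P)\le\cH(P)$.

Lemma~\ref{lem:count}(i)--(ii), Lemma~\ref{lem:potential}, Appendix~\ref{app:lower}, and Steps 1--4 of Appendix~\ref{app:main} use only two properties of the tensors $f_N$. They are symmetric with entries in a Hilbert space, and $\sum_NN\|f_N\|^2\le\Gamma$. The objective in those arguments is $P\mapsto\cE(I-P)$. Apply them with $q=2$ and $f_N=0$ for $N\ne2$, taking $f_2=\nabla^2F$ with entries in $L^2$ of the prior. Then $\cE(I-P)=\cH(P)$, and \eqref{eq:Aq} gives the stated matrix $A(Q)$.

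This $A$ is monotone in $Q$. At a solution of \eqref{eq:fixed} we have $Q\succeq I-P$, so
\[
\cE(Q)=\lambda\rank P+\tr\big((I-P)A(Q)\big)\ge\lambda\rank P+\cH(P).
\]
Combining this with \eqref{eq:key} proves the last claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sppl}]
Apply \eqref{eq:sppl} with the identity as medium projector, and use $\E\alpha=0$ and $\E\alpha\alpha^T=I$. For every square-integrable $\tilde c$ with columns in $\im P_y$, this gives
\[
\E\Big\|F-\tilde c(m)\tbinom1\alpha\Big\|^2=\Robs+\Rsrc+\E\|c-\tilde c\|_\Fr^2 .
\]
Over the stated class, the infimum of the last term is $\cC(P_m;c)$. The restriction on the columns costs nothing, since $P_yc=c$. Now apply \eqref{eq:cz}. The admissible choice $\tilde c=\E[c\mid P_mm]$ shows that $\cC(P_m;c)\le\Cmed$. The remaining claims are \eqref{eq:derivative}, Theorem~\ref{thm:main}, and Proposition~\ref{prop:poincare} applied to $c$.
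\end{proof}

\end{document}
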